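# The Value of a Prediction Window: Latency–Backlog Trade-offs for Edge Service Placement with Regenerative Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In mobile edge computing, a service can follow its user only as often as a long-term migration budget allows. Ma, Zhou and Chen proposed a predictive placement algorithm and stated an $[O(1/V),O(V)]$ latency–backlog trade-off for i.i.d. inputs, in which the prediction window plays no role. We determine how the window enters. Suppose that latencies and migration costs are bounded and that the next $W$ slots are predicted exactly. Suppose also that the input consists of i.i.d. episodes with observable ends, whose length $D$ has finite mean. We give an algorithm that does not know the input law and keeps the backlog $O(V)$ on every sample path. Its long-run latency is within
$$O\big(\mathbb E[D\min(D,V)]/V\big)+\phi(W)$$
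of the best schedule that knows the entire future. The term $\phi(W)$ is always $o(1/W)$. It is $O(W^{-\beta})$ if $D$ has a power tail of index $\beta>1$, and exponentially small if $D$ has an exponential tail, as for i.i.d. slots. Constants depend on the input law and the budget. Two-node instances show that, under a sample-path backlog bound, the first term is optimal for every law of $D$. They also show that the three window rates are optimal, up to the constant in the exponential. Finally, we show that the earlier guarantee fails as stated.

## I. INTRODUCTION

Mobile edge computing (MEC) lowers latency by running a user's service on a nearby node. When the user moves, the operator must either accept a longer delay or pay to migrate the service. With a long-term budget on migration, the right choice depends on what the user will do next, so predictions ought to help.

Ma, Zhou and Chen [1] studied this problem and proposed the predictive service placement algorithm **PSP**, which plans one frame of $T=W+1$ slots at a time. Their main result, Theorem 2, states that for i.i.d. inputs
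$$L_{av}\le C(\theta)+B/V,\qquad Q_{av}\le (B+VC(\theta))/\theta. \tag{1}$$
Here $L_{av}$ is the average latency and $Q_{av}$ is the average backlog of the budget queue. The number $V$ is a control parameter, $B$ is a constant, and $C(\theta)$ is the optimal latency when the budget is tightened by $\theta$.

Neither bound depends on $W$, and the independence assumption excludes the persistence that makes mobility predictable. We therefore ask how close a finite window and a finite backlog can bring the operator to the *clairvoyant* optimum when the input has memory. Throughout, costs are bounded and predictions inside the window are exact. Our contributions are as follows.

- For inputs made of i.i.d. episodes with observable ends and finite mean length, we give an algorithm that needs no knowledge of the law and has backlog $O(V)$ at all times. Table I lists its long-run gap to the clairvoyant optimum (Theorem 1).
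- For i.i.d. slots and any fixed $W$, the same algorithm is within $O(1/V)$ of the best policy with that window, with a constant depending on the instance and on $W$ (Theorem 2).
- For every stationary ergodic input of known law, a window of $W$ slots loses only $o(1/W)$ under the long-term budget (Theorem 3). This result has no backlog bound.
- We prove matching lower bounds on two-node instances (Theorem 4). We also show that (1) fails for PSP, for every frame length (Proposition 1).

**Table I.** Latency gap with backlog $O(V)$ and window $W$. Constants depend on the input law and the budget.

| Episode length $D$ | Gap |
|---|---|
| Exponential tail (includes i.i.d. slots) | $O(1/V+e^{-cW})$ |
| Tail $O(t^{-\beta})$, $\beta>2$ | $O(1/V+W^{-\beta})$ |
| Tail $O(t^{-2})$ | $O((\log V)/V+W^{-2})$ |
| Tail $O(t^{-\beta})$, $1<\beta<2$ | $O(V^{1-\beta}+W^{-\beta})$ |
| Finite mean | $o(1)$ as $V\to\infty$, plus $o(1/W)$ |

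Section II reviews related work and Section III gives the model. Section IV analyzes the clairvoyant benchmark. Section V presents the algorithm and the main theorem, and Section VI extends it. Section VII proves the lower bounds, and Section VIII concludes.

## II. RELATED WORK

Earlier work falls into three groups: i) Lyapunov control with switching costs, ii) online optimization with lookahead, and iii) shortest paths in random environments.

In the first group, Ouyang, Zhou and Chen [2] and then [1] applied the drift-plus-penalty method [3] to service placement. Krishnasamy et al. [4] observed in wireless scheduling that switching costs break the usual drift argument, and they combined Max-Weight with explicit learning. We take the virtual queue and frames from [1], [3], and the use of learned statistics from [4]. None of [1], [2], [4] bounds the benefit of a window.

In the second group, fixed-horizon methods achieve competitive ratio $1+O(1/W)$ on adversarial inputs, under conditions on the costs [5], [6]. Exponential decay in $W$ is known for strongly convex costs [7] and for linear-quadratic control [8]. Those arguments use a curvature that discrete placement lacks.

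In the third group, all optimal paths can be forced through a single node by a rank-one product of max-plus matrices [9], or by a barrier in Viterbi decoding [10]. Merlet [11] treated products of higher minimal rank. Section IV builds on these ideas, and on arguments about doubly infinite geodesics familiar from first-passage percolation [12]. It does not assume that optimal paths merge.

The closest result in spirit is that of Christou et al. [13]. For batching under Poisson arrivals, they cut the offline optimum into regenerative pieces and obtain an exponentially small gap, with a matching lower bound. We use the same plan, with three differences. First, our model has no empty state, so the regeneration times must be constructed. Second, we control a budget and its backlog under an unknown law. Third, we allow heavy tails. Abandoning every piece longer than the window would then give only $O(W^{1-\beta})$. We gain a factor $1/W$ by sampling from the conditional law of the offline solution, a device related to the use of offline statistics in online matching [14].

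## III. PROBLEM FORMULATION

### A. Service Placement and Cost Model

There are $N$ MEC nodes. In slot $t$, serving the user from node $i$ gives latency $H_i(t)\in[0,1]$. Migrating from $j$ to $i$ costs $P_{ji}(t)\in[0,1]$, with $P_{ii}(t)=0$. We assume neither symmetry nor a triangle inequality.

A *schedule* is a sequence of nodes $x=(x_t)$. Its migration cost, latency and cost vector are
$$E(t)=P_{x_{t-1}x_t}(t),\qquad L(t)=H_{x_t}(t),\qquad \mathbf c(x;s,t)=\sum_{s<\tau\le t}(E(\tau),L(\tau)).$$
We use the maximum norm on $\mathbb R^2$. The budget per slot is $\rho\in(0,1]$. The backlog starts at $Q(0)=0$ and satisfies
$$Q(t)=[Q(t-1)+E(t)-\rho]^+=\max_{0\le s\le t}\sum_{s<\tau\le t}(E(\tau)-\rho). \tag{2}$$

### B. Input Model

The input is a concatenation of finite strings of slots, called *episodes*. The input $\omega_t$ of slot $t$ consists of $H(t)$, $P(t)$ and a flag that marks the last slot of an episode.

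We call the input *regenerative* if the episodes are i.i.d. and their length $D$ has mean $d<\infty$. Dependence within an episode is arbitrary. The case $D\equiv1$ is that of i.i.d. slots. For Markov or semi-Markov mobility, the episodes are the excursions from a home location.

For the analysis we index episodes by $k\in\mathbb Z$. Episode $k$ has length $D_k$ and ends at time $t_k$, called *boundary $k$*, with $t_0=0$. For $V\ge1$ put
$$\psi(V)=\mathbb E[D\min(D,V)]/V.$$
Then $1/V\le\psi(V)\le d$, and $\psi(V)\to0$ by dominated convergence.

### C. Problem Formulation

A *window-$W$ policy* chooses $x_t$ from $\omega_1,\dots,\omega_{t+W}$ and private randomness. The problem is to minimize
$$\liminf_{n\to\infty}\frac1n\sum_{t=1}^n\mathbb EL(t)\quad\text{subject to}\quad\limsup_{n\to\infty}\frac1n\sum_{t=1}^n\mathbb EE(t)\le\rho. \tag{3}$$
Let $L_W^*$ be the infimum over window-$W$ policies that know the input law. Let $L^*$ be the infimum over all random schedules, which may depend on the entire future. Thus $L^*\le L_W^*\le L_0^*$.

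For our algorithm, $L_{av}$ denotes the limit superior of the expected average latency. Unless stated otherwise, $C$ and $c$ denote positive constants that depend only on the input law and $\rho$.

## IV. BENCHMARK: SERVICE PLACEMENT WITH FULL FUTURE INFORMATION

This section describes optimal clairvoyant schedules in a form that an online policy can imitate. In parts A and B the episodes need only be stationary and ergodic, with $d<\infty$.

### A. Problem Transformation via the Cost Region

Call a two-sided schedule *stationary* if its joint law with the input is invariant under a shift by one episode. Let $\mathcal R\subset[0,1]^2$ be the set of means $\mathbb E\mathbf c(x;0,t_1)/d$ of such schedules.

**Lemma 1.** *The set $\mathcal R$ is compact and convex. For every random schedule $x$, it contains all limit points of $\mathbb E\mathbf c(x;0,n)/n$. It contains a point $(e^*,L^*)$ with $e^*\le\rho$.*

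*Proof.* The joint laws of input and schedule have a fixed input marginal and finitely many choices per episode, so they form a tight, weakly closed family. The cost of an episode is continuous and bounded by its length, so its mean is weakly continuous on this family. The stationary laws form a closed convex subfamily, which gives the first claim.

The ergodic theorem gives
$$\mathbb E|t_k-kd|=o(k). \tag{4}$$
Hence we may average over episodes in place of slots. Every weak limit of averages of the first $k$ shifts of a joint law is stationary, which gives the second claim. The third follows by compactness. ∎

By Carathéodory's theorem, $(e^*,L^*)$ is a convex combination of at most three extreme points of $\mathcal R$. Fix an extreme point $u$.

There is an invertible $2\times2$ matrix $A$ such that $Au$ is the lexicographic minimum of $A\mathcal R$. Indeed, take a supporting functional at $u$ as the first row. Its minimizers form a point or a segment with endpoint $u$, and the second row selects that endpoint.

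Give a path $x=(x_s,\dots,x_t)$ the *key*
$$\Big(A\,\mathbf c(x;s,t),\ \sum_{s<\tau\le t}(2N)^{-\tau}x_\tau\Big)\in\mathbb R^3,$$
and order keys lexicographically. Keys add under concatenation. Distinct paths with the same endpoints have distinct keys. A time shift multiplies the last coordinate by a positive constant, so it preserves all comparisons.

A *geodesic* is the unique path of least key between its endpoints. Every subpath of a geodesic is a geodesic. A *trunk* is a doubly infinite path all of whose finite subpaths are geodesics.

### B. Structure of the Optimal Schedules

Let $S_k^m$ be the set of nodes visited at boundary $k$ by geodesics from boundary $k-m$ to boundary $k+m$. These nonempty finite sets decrease with $m$. By König's lemma, their intersection $S_k$ is the set of nodes occupied by trunks at boundary $k$.

**Lemma 2.** *Almost surely the trunks never meet, and their number is a constant $r\ge1$. For $j<k$, give each bijection $S_j\to S_k$ the total key of the geodesics joining its pairs. Then the bijection made by the trunks is the unique one of least key.*

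*Proof.* A geodesic is determined by its endpoints, so there are at most $N^2$ trunks. Two trunks that meet twice agree in between. Hence there are at most $N^4$ times at which two trunks merge or split. By stationarity, each episode contains such a time with the same probability, which must therefore be zero. So distinct trunks never meet. Their number is shift invariant, and is constant by ergodicity.

Label the trunks and cut time into runs of $k-j$ episodes. Call a permutation $\sigma\ne\mathrm{id}$ a *rival* on a run if joining each trunk $i$ at the left end to trunk $\sigma(i)$ at the right end has total key at most that of the trunks.

Suppose that one $\sigma$ is a rival on $r!$ runs. Start one path on each trunk, use $\sigma$ on those runs, and follow trunks elsewhere. Since $\sigma^{r!}=\mathrm{id}$, each path ends on its original trunk. The total key has not increased, yet some path has left its trunk. This contradicts the uniqueness of geodesics.

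So at most $(r!)^2$ runs have a rival. By stationarity, almost surely none does. ∎

Fix $m\ge1$ with $\mathbb P(|S_0^m|=r)>0$. Call boundary $k$ an *anchor* if $|S_k^m|=r$, in which case $S_k^m=S_k$. An anchor can be recognized from the $m$ episodes on each side of it. By Lemma 2, the trunks between two anchors can then be computed from finitely many inputs.

**Lemma 3.** *Almost surely every trunk $y$ has an average $\lim_n\mathbf c(y;0,n)/n$. The set $U$ of these averages is deterministic and contains $u$.*

*Proof.* A uniformly chosen trunk is a stationary schedule, so the averages exist by Birkhoff's theorem. The finite set $U$ is shift invariant and hence deterministic. Following a trunk with a prescribed average shows, by Lemma 1, that $U\subset\mathcal R$.

Let $x$ be a stationary schedule with mean $u$. Let $\gamma_n$ be the geodesic joining its nodes at boundaries $0$ and $n$. Replace $x$ by a geodesic in this way on every successive run of $n$ episodes. The new schedule has expected average $u_n=\mathbb E\mathbf c(\gamma_n)/(nd)$, which lies in $\mathcal R$. A lexicographically nonnegative random vector has a lexicographically nonnegative mean, so $Au_n\preceq Au$. Therefore $u_n=u$.

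At every anchor in $[m,n-m]$, the path $\gamma_n$ is on a trunk. If it is on the same trunk at two anchors, it follows that trunk in between. It thus changes trunk between consecutive anchors at most $r-1$ times. By the ergodic theorem, the longest stretch of $[0,t_n]$ without an anchor has $o(n)$ slots.

Apart from $o(n)$ slots, $\gamma_n$ therefore consists of at most $r$ pieces of trunks. A piece of $s$ slots costs $su'+o(n)$ for some $u'\in U$. Hence the distance from $\mathbf c(\gamma_n)/(nd)$ to $\operatorname{conv}U$ tends to zero almost surely. It also does so in mean, because $|\mathbf c(\gamma_n)|\le t_n$ and $t_n/n$ is uniformly integrable. Thus $u\in\operatorname{conv}U$. Since $u$ is extreme in $\mathcal R$, we get $u\in U$. ∎

### C. Regeneration of the Benchmark

**Lemma 4.** *For a regenerative input there are a node $a$, an integer $W_0$ and random times $0<\tau_1<\tau_2<\cdots$ with the following properties.*

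1. *The input strings on the intervals $(\tau_k,\tau_{k+1}]$, called tours, are i.i.d. and independent of the string up to $\tau_1$. Whether $t$ is one of the $\tau_k$ is determined by $\omega_1,\dots,\omega_{t+W_0}$.*
2. *Each tour determines a path from $a$ to $a$, whose cost $\mathbf c$ and length $\ell$ satisfy $\mathbb E\mathbf c=u\,\mathbb E\ell$.*
3. *For all $V\ge1$,*
$$\mathbb E[\tau_2\min(\tau_2,V)]\le CV\psi(V). \tag{5}$$
*If the tail of $D$ is $O(t^{-\beta})$, or is exponential, then so is the tail of $\tau_2$.*

*Proof.* Choose a set $S$ of $r$ nodes and lengths for episodes $1-m,\dots,m$ so that, with positive probability, the episodes have these lengths and $S_0^m=S$. Given the lengths, there are finitely many paths over these episodes. The order of their keys is decided by the signs of finitely many differences $X-X'$, where $X$ depends on the first $m$ episodes and $X'$ on the last $m$. Fix a pattern of signs as well, keeping the probability positive.

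The event $\{X<X'\}$ is the union of $\{X<q\}\cap\{X'>q\}$ over rational $q$, and $\{X>X'\}$ is similar. By independence, $\{X=X'\}$ is, up to a null set, the union of $\{X=q\}\cap\{X'=q\}$ over the atoms $q$ of $X$. Our event therefore contains a product $G^-\times G^+$ of positive probability, where $G^-$ and $G^+$ are sets of $m$-tuples of episodes. Let $W_0$ be the common total length of the tuples in $G^+$.

Cut episodes $1,2,\dots$ into groups of $2m$. Call the middle boundary of a group a *gate* if the group lies in $G^-\times G^+$. The string between consecutive gates consists of a tuple from $G^+$, a geometric number of groups without a gate, and a tuple from $G^-$. By the product form, these strings are i.i.d. and independent of the string before the first gate.

At every gate the trunks occupy $S$. By Lemma 2, each string determines the trunks over it, and hence a permutation of $S$. The positions of a trunk at successive gates thus form a finite Markov chain with a doubly stochastic matrix. Every state is recurrent, and return times have exponential tails.

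For $a\in S$, follow the trunk through $a$ at the first gate. Let the $\tau_k$ be the times of the gates at which it is at $a$. Property 1 holds by the strong Markov property.

We use the following fact twice. If an integer $K$ and i.i.d. nonnegative variables $X_i$ have exponential tails, then so does $X_1+\dots+X_K$, whatever their dependence. Indeed, the sum exceeds $t$ only if $K>\varepsilon t$ or the first $\lfloor\varepsilon t\rfloor$ terms sum to more than $t$. For small $\varepsilon$ both events are exponentially unlikely.

Let $\kappa$ be $m$ plus the number of episodes up to $\tau_2$. It is a stopping time of the episode sequence, and it has an exponential tail by the fact above. Also $\tau_2\le D_1+\dots+D_\kappa$, which settles the exponential case of property 3.

Since $\sum_j1/(2j^2)<1$ and $\{\kappa\ge j\}$ is independent of $D_j$,
$$\mathbb P(\tau_2>t)\le\sum_{j\ge1}\mathbb P(\kappa\ge j)\,\mathbb P(2j^2D>t).$$
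This settles the power case. It also gives (5), because $f(t)=t\min(t,V)$ is increasing and $f(2j^2t)\le4j^4f(t)$.

Finally, by the strong law the chosen trunk has the constant average $\mathbb E\mathbf c/\mathbb E\ell$. By Lemma 3 this constant equals $u$ for some $a\in S$. ∎

## V. PREDICTIVE SERVICE PLACEMENT

PSP selects a path for each frame, so its frame must fit inside the window. Our algorithm selects an online rule for each frame. The frame can then be much longer than the window.

### A. Frame-based Mechanism

Fix an integer $V\ge1$. A frame begins at an episode boundary and has $V$ *active* slots. The service then stays where it is until the episode containing the last active slot ends, and the next frame begins. The active input strings $\omega^1,\omega^2,\dots$ of the frames are therefore i.i.d.

A *rule* $\pi$ chooses the node $x_t$ of each active slot $t\le V$ as a measurable function of the frame's first $\min(t+W,V)$ inputs. Define its latency and its charged migration cost by
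$$\Lambda=\sum_{t=1}^VH_{x_t}(t),\qquad M=1+\sum_{t=2}^VP_{x_{t-1}x_t}(t)\le V.$$
The charge $1$ covers the first migration. For a frame queue of size $Z$, the drift-plus-penalty is
$$F(\pi,Z,\omega)=V\Lambda+\tfrac12\big([Z+M-\rho V]^+\big)^2-\tfrac12Z^2.$$
Let $\pi_1,\pi_2,\dots$ list the rules that read only the flags and a bounded number of binary digits of the visible inputs. This list does not depend on the input law.

> **Algorithm 1: Rule-learning service placement (RSP).** Set $Z_1=0$. In frame $k=1,2,\dots$:
> 1. If $Z_k\ge2V/\rho$, do not migrate, and set $M_k=0$.
> 2. Otherwise run the first rule among $\pi_1,\dots,\pi_k$ that minimizes $\sum_{j<k}F(\pi,Z_k,\omega^j)$, and let $M_k$ be its charged cost.
> 3. Set $Z_{k+1}=[Z_k+M_k-\rho V]^+$.

### B. Problem Transformation via Lyapunov Drift

Call a window-$W$ policy *$(V,\varepsilon)$-steady at $u$* if $Y(n)=\mathbf c(x;0,n)-nu$ satisfies
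$$|\mathbb EY(n)|\le\varepsilon V,\qquad\mathbb E|Y(n)|^2\le\varepsilon V^2\qquad(0\le n\le V).$$
Such a policy is used only in the analysis. It may know the law, and it may choose $x_0$ together with $x_1$.

**Lemma 5.** *Let the input be regenerative. Let $(e,l)=\sum_{j=1}^J\alpha_ju_j$ be a convex combination of points of $[0,1]^2$, with $e\le\rho$. Suppose that for each $j$ some window-$W$ policy is $(V,\varepsilon)$-steady at $u_j$. Then RSP satisfies*
$$L_{av}\le l+C(\varepsilon+\psi(V)),$$
*where $C$ depends only on $J$ and $\rho$.*

*Proof.* Put $\varepsilon'=\varepsilon+1/V$, $n_0=0$ and $n_j=\lfloor(\alpha_1+\dots+\alpha_j)V\rfloor$.

*A good rule exists.* Simulate the $J$ policies from the start of the frame, and follow policy $j$ on $(n_{j-1},n_j]$. When a policy asks for inputs beyond slot $V$, all $V$ active inputs are already visible. Draw the further inputs privately from their conditional law. This defines a randomized rule.

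Write $(M,\Lambda)=V(e,l)+\Delta$. Up to a term bounded by a multiple of $J$, the vector $\Delta$ equals $\sum_j(Y_j(n_j)-Y_j(n_{j-1}))$. Hence $|\mathbb E\Delta|\le C\varepsilon'V$ and $\mathbb E|\Delta|^2\le C\varepsilon'V^2$.

Since $e\le\rho$, we have $[Z+M-\rho V]^+\le|Z+\Delta_1|$. For $0\le Z\le2V/\rho$ it follows that
$$\mathbb EF\le V^2l+(V+Z)|\mathbb E\Delta|+\tfrac12\mathbb E|\Delta|^2\le V^2(l+C\varepsilon'). \tag{6}$$
For each $Z$, some deterministic rule does at least as well.

*RSP learns an equally good rule.* On $[0,2V/\rho]$, the function $F$ is bounded and Lipschitz in $Z$, uniformly in $\pi$ and $\omega$. Every measurable rule agrees with a listed rule with probability arbitrarily close to one. So $\min_{i\le k}\mathbb EF(\pi_i,Z,\omega)$ tends to the infimum over all rules, uniformly in $Z$.

Apply Hoeffding's inequality with a union bound over the first $k$ rules and $k$ equally spaced values of $Z$. With the Lipschitz bound, this shows that the largest error of the empirical means in step 2 tends to zero in expectation. The queue $Z_k$ and the selected rule are independent of $\omega^k$. The selected rule therefore satisfies (6) up to an error whose mean tends to zero as $k\to\infty$.

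*Summing over frames.* Let $\Lambda_k$ be the latency in the active slots of frame $k$. If step 1 applies, then
$$V\Lambda_k+\tfrac12(Z_{k+1}^2-Z_k^2)\le V^2-\rho VZ_k+\tfrac12\rho^2V^2\le0.$$
Combining the two cases gives
$$\mathbb E\big[V\Lambda_k+\tfrac12(Z_{k+1}^2-Z_k^2)\big]\le V^2(l+C\varepsilon')+o(1).$$
The drift terms telescope, so $\sum_{k\le K}\mathbb E\Lambda_k\le KV(l+C\varepsilon')+o(K)$.

An episode that starts with $j$ active slots remaining runs past them by $(D-j)^+$ slots. The expected number of inactive slots in a frame is therefore at most
$$\sum_{j=1}^V\mathbb E(D-j)^+\le V\psi(V).$$
Each has latency at most one. At most $\lceil n/V\rceil$ frames meet the first $n$ slots, and the lemma follows. ∎

### C. Following the Benchmark with a Finite Window

**Lemma 6.** *Let $u$, $W_0$ and $\ell$ be as in Lemma 4. Let $w=W-W_0\ge1$ and $\delta=\mathbb E[\ell;\ell>w]/w$. Some window-$W$ policy is $(V,C(\psi(V)+\delta))$-steady at $u$ for every $V$.*

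*Proof.* The policy waits at $a$ until $\tau_1$. It cuts each tour, from its start, into blocks of $w$ slots, the last of which may be shorter. At the start of a block it can tell whether the tour ends within that block.

If the tour does end there, the whole tour is visible and the policy follows the tour's path. Otherwise, suppose this is block $j$. The policy samples the tour's path over the block, including its initial node, from its conditional law given the tour's first $jw$ inputs and the event $\ell>jw$. It then follows the sample.

*Mean cost.* On $\{\ell>jw\}$, the sample and the true piece have the same joint law with these inputs. They therefore have the same expected cost vector. The actual cost differs from the cost of the pieces only in the first migration of each block after the first. The number of such blocks is
$$\lceil\ell/w\rceil-1\le(\ell/w)\mathbf 1\{\ell>w\}.$$
So the actual cost $\hat{\mathbf c}$ of a tour has $v=\mathbb E\hat{\mathbf c}/\mathbb E\ell\in[0,1]^2$ with $|v-u|\le\min(\delta,1)$.

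*Fluctuations.* Every tour starts and ends at $a$, and its samples use only its own inputs. The pairs $(\hat{\mathbf c}_k,\ell_k)$ are thus i.i.d. and independent of $\tau_1$. Put
$$\xi_k=\hat{\mathbf c}_k-v\ell_k,\qquad\xi_k'=\xi_k\mathbf 1\{\ell_k\le V\}.$$
Then $\mathbb E\xi_k=0$, $|\xi_k|\le\ell_k$ and $|\mathbb E\xi_k'|\le\mathbb E[\ell;\ell>V]$.

Fix $n\le V$ and let
$$Y=\mathbf c(x;0,n)-nv,\qquad\Sigma=\sum_{k=1}^V(\xi_k'-\mathbb E\xi_k')\mathbf 1\{\tau_k<n\}.$$
The time $\tau_k$ is determined before tour $k$, so $\Sigma$ is a sum of martingale differences. By (5),
$$\mathbb E\Sigma=0,\qquad\mathbb E|\Sigma|^2\le2V\,\mathbb E[\ell^2;\ell\le V]\le CV^2\psi(V).$$

The difference $Y-\Sigma$ comes from the initial wait, from the part of the last tour after time $n$, and from the truncation. Using (5) again,
$$\mathbb E|Y-\Sigma|\le\mathbb E\tau_1+\sum_{j=1}^V\mathbb E(\ell-j)^++2V\,\mathbb E[\ell;\ell>V]\le CV\psi(V).$$
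Hence $|\mathbb EY|\le CV\psi(V)$. Since $|Y|\le V$, we also have $|Y|\le|\Sigma|+\min(|Y-\Sigma|,V)$, and so
$$\mathbb E|Y|^2\le2\mathbb E|\Sigma|^2+2V\,\mathbb E|Y-\Sigma|\le CV^2\psi(V).$$
Centering at $u$ in place of $v$ adds a deterministic vector of norm at most $V\min(\delta,1)$. This proves the claim. ∎

### D. Performance Analysis of RSP

**Theorem 1.** *Let the input be regenerative and let $\rho\in(0,1]$. There are a constant $C$ and a function $\phi$, depending only on the input law and $\rho$, such that for all integers $V\ge1$ and $W\ge0$, RSP satisfies*
$$Q(t)\le5V/\rho\quad\text{for all }t\text{ on every sample path}, \tag{7}$$
$$L_{av}\le L^*+C\psi(V)+\phi(W). \tag{8}$$
*The function $\phi$ has the following rates.*

1. *In all cases, $\phi(W)=o(1/W)$.*
2. *If $\mathbb P(D>t)=O(t^{-\beta})$ with $\beta>1$, then $\phi(W)=O(W^{-\beta})$.*
3. *If $D$ has an exponential tail, then $\phi(W)\le Ce^{-cW}$.*

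*Proof.* Step 1 of the algorithm gives $Z_k\le2V/\rho+V$. An interval ending in frame $k$ consists of whole frames $j,\dots,k-1$ and at most two partial frames. The whole frames exceed their budget by at most $\sum_{i=j}^{k-1}(M_i-\rho V)\le Z_k$. Each partial frame costs at most $V$. By (2), $Q(t)\le2V/\rho+3V$, which gives (7).

Write $(e^*,L^*)$ as a convex combination of at most three extreme points of $\mathcal R$. Apply Lemma 4 to each, use the largest $W_0$ for all of them, and let $\ell^{(j)}$ be their tour lengths. For $W>W_0$, Lemmas 5 and 6 give (8) with
$$\phi(W)=C\max_j\frac{\mathbb E[\ell^{(j)};\ \ell^{(j)}>W-W_0]}{W-W_0}.$$
For $W\le W_0$ take $\phi(W)=1$. The numerator tends to zero because tours have finite mean. By Lemma 4, it is $O(W^{1-\beta})$ in case 2 and exponentially small in case 3. ∎

The bound (7) implies the budget constraint in (3). Evaluating $\psi$ gives Table I. In particular, for i.i.d. slots a window of $O(\log V)$ slots gives the $[O(1/V),O(V)]$ trade-off against the clairvoyant optimum.

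## VI. EXTENSIONS

### A. A Fixed Window with I.I.D. Slots

For fixed $W$, the right side of (8) need not tend to $L^*$. The next theorem shows that, for i.i.d. slots, RSP approaches the best latency available with that window. It gives a guarantee of the form (1).

**Theorem 2.** *Let $D\equiv1$ and let the slots be i.i.d. For every $W\ge0$ there is a constant $C_W$, depending also on the law and $\rho$, such that RSP satisfies (7) and $L_{av}\le L_W^*+C_W/V$ for all $V$.*

We use the following consequence of Doeblin's theory [15, Ch. V, §5]. Suppose that some power of a Markov kernel is bounded by a constant multiple of a fixed probability measure. Then every invariant law is a mixture of finitely many ergodic invariant laws $\nu_j$. For bounded $f$, the sums $\sum_{t\le n}(\mathbb E_sf(s_t)-\nu_jf)$ are bounded uniformly over $n$ and $\nu_j$-almost every initial state $s$.

*Proof.* Let $s_t=(x_{t-1},x_t,\omega_t,\dots,\omega_{t+W})$. Call a law of $s_1$ *balanced* if, after an independent input $\omega_{W+2}$ is appended, $(x_1,\omega_2,\dots,\omega_{W+2})$ has the same law as $(x_0,\omega_1,\dots,\omega_{W+1})$.

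The balanced laws form a weakly compact set. Under a window-$W$ policy, $\omega_{t+W+1}$ is independent of $s_t$, so every limit of the time-averaged laws of $s_t$ is balanced. Hence some balanced law $\nu$ has mean cost $(e,L_W^*)$ with $e\le\rho$.

Draw each $x_t$ from its conditional law under $\nu$ given the other entries of $s_t$. Then $s_t$ is a Markov chain with invariant law $\nu$. After $W+1$ steps its inputs are entirely fresh. Its $(W+1)$-step kernel is therefore at most $N^2$ times a fixed probability measure, and $\nu$ is a finite mixture of laws $\nu_j$ as above.

Each $\nu_j$ gives the window its true law. So a window-$W$ policy can start the chain in $\nu_j$ by sampling $(x_0,x_1)$ given the first window. Let $f_t$ be either coordinate of its centered cost in slot $t$. Then $\mathbb Ef_t=0$ and
$$\mathbb E\Big(\sum_{t\le n}f_t\Big)^2\le2\sum_{t\le n}\mathbb E\Big[f_t\,\mathbb E\Big(\sum_{t'=t}^nf_{t'}\,\Big|\,s_t\Big)\Big]\le C_Wn.$$
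This policy is $(V,2C_W/V)$-steady at the mean cost of $\nu_j$. Apply Lemma 5 with $\psi(V)=1/V$. ∎

### B. Stationary Ergodic Inputs

The rate $o(1/W)$ needs no regeneration if the law is known and only the long-term budget is imposed.

**Theorem 3.** *If $(H(t),P(t))$ is stationary and ergodic, then $L_W^*-L^*=o(1/W)$ for every $\rho\in(0,1]$.*

*Proof.* Treat each slot as an episode, so that Lemmas 1–3 apply. Fix an extreme point $u$ and put $w=\lfloor W/2\rfloor$. Let $h(w)$ be the probability that $[0,w-m]$ contains no anchor. By ergodicity, $h(w)\to0$.

Let $\tau$ be the first anchor at or after time $m$, and number the trunks by their nodes at $\tau$. Let $y$ be the first trunk whose average is $u$. Choose $\eta>0$ smaller than half the distance between any two distinct points of $U$.

We define a guess $g_t$ of $y_t$ from $\omega_1,\dots,\omega_{t+w}$. If $t>\tau$ and $[t,t+w-m]$ contains an anchor, these inputs determine all trunks on $[\tau,t]$. In that case, guess the position of the first trunk whose average over $[\tau,t]$ is within $\eta$ of $u$. In all other cases guess node 1. Almost surely, the first trunk with this property is $y$ for all large $t$. Hence
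$$\limsup_{t\to\infty}\mathbb P(g_t\ne y_t)\le h(w).$$

Cut time into blocks $(t,t+w]$. In each block, follow a sample of $(y_t,\dots,y_{t+w})$ drawn from its conditional law given $\omega_1,\dots,\omega_{t+2w}$. The sample has the same expected cost as that piece of $y$.

The guesses $g_t$ and $g_{t+w}$ are functions of the conditioning inputs. The sample therefore disagrees with each of them with the same probability as $y$ does. So consecutive samples disagree at their common endpoint with probability at most $2h(w)+o(1)$. The policy has long-run latency $u_2$ and migration rate at most $u_1+2h(w)/w$.

Randomize once, at the start, among the extreme points that make up $(e^*,L^*)$. This gives latency $L^*$ and migration rate at most $\rho+\delta$, with $\delta=o(1/W)$. Finally, with probability $\min(1,\delta/\rho)$, never migrate. This restores the budget and adds at most $\delta/\rho$ to the latency. ∎

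## VII. PERFORMANCE LIMITS

### A. Lower Bounds

Fix any law of $D$ with finite mean $d$. Take two nodes and the budget $\rho=1/(8d)$. An episode has $D-1$ idle slots followed by one *event*. In an idle slot, both latencies are $0$ and migration costs $1$. The event is independent of $D$ and has one of two types.

- With probability $1/2$ it is *free*. Both latencies and the migration cost are $0$.
- For each node, with probability $1/4$ it is a *request* for that node. The latency is $0$ there and $1$ at the other node, and migration costs $1$.

**Theorem 4.** *For this instance $L^*=0$, and the following bounds hold.*

1. *For every $W$, $L_W^*\ge\frac\rho2\,\mathbb P(D>W)$.*
2. *For every $b\ge1$, each schedule with $Q(t)\le b$ at all times has long-run latency at least $c\,\psi(b)$. This holds even if the schedule is clairvoyant.*

*Proof.* Call episode $i$ a *conflict* if events $i-1$ and $i$ are requests for different nodes. This has probability $1/8=\rho d$. A clairvoyant schedule can prepare for the next request at each free event and pay only at conflicts. So $L^*=0$.

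Call episode $i$ a *wrong guess* if event $i-1$ is free and event $i$ requests the node that the service did not occupy at event $i-1$. A conflict or a wrong guess forces either a paid migration in episode $i$, or latency $1$ at event $i-1$ or $i$. Each event is charged at most twice. Over any run of episodes, counting also the latency of the event just before it,
$$\text{migration cost}+2\cdot\text{latency}\ \ge\ \#\text{conflicts}+\#\text{wrong guesses}. \tag{9}$$

*Part 1.* If $D_i>W$, event $i$ is not visible at event $i-1$. So a wrong guess has probability at least $\frac12\cdot\frac14\,\mathbb P(D>W)$. Take expectations in (9), and use (4) and the budget. Twice the long-run latency is then at least $\mathbb P(D>W)/(8d)$.

*Part 2.* Consider a group of episodes $0,\dots,k$. Let $\chi_i$ indicate a conflict, and put $X=\sum_{i=1}^k(\chi_i-\rho D_i)$, so that $\mathbb EX=0$. By (2), the migration cost in episodes $1,\dots,k$ is at most $\rho\sum_iD_i+b$. By (9), the expected latency of the group is at least
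$$\tfrac12\mathbb E(X-b)^+\ge\tfrac14\mathbb E|X|-\tfrac12b. \tag{10}$$

We bound $\mathbb E|X|$ from below by an estimate of the type studied by Klass [16]. Condition on the lengths and on which events are requests. The $\chi_i$ belonging to two consecutive requests are then independent fair bits. Their number is at most $k$ and has mean $k/4$. A sum of $j$ fair bits has mean distance at least $c\sqrt j$ from any constant. Hence $\mathbb E|X|\ge c\sqrt k$.

For independent centered variables, the Marcinkiewicz–Zygmund inequality [17, §10.3] states that $\mathbb E|\sum_i\zeta_i|\ge c\,\mathbb E(\sum_i\zeta_i^2)^{1/2}$. Conditioning only on the lengths and using Jensen's inequality therefore gives
$$\mathbb E|X|\ge\rho\,\mathbb E\Big|\sum_i(D_i-d)\Big|\ge c\,\mathbb E\Big(\sum_i(D_i-d)^2\Big)^{1/2}.$$
By the triangle inequality, the two bounds yield $\mathbb E|X|\ge c\,\mathbb E(\sum_iD_i^2)^{1/2}$.

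For $R\ge1$ take $k=\lceil R/\psi(R)\rceil$, so that $k\,\mathbb E[D\min(D,R)]\ge R^2$. At least one of the following cases occurs.

- *$k\,\mathbb E[D^2;D\le R]\ge R^2/2$.* The sum $\Xi=\sum_iD_i^2\mathbf 1\{D_i\le R\}$ has variance at most $R^2\mathbb E\Xi\le2(\mathbb E\Xi)^2$. The Paley–Zygmund inequality gives $\mathbb P(\Xi\ge R^2/4)\ge1/12$.
- *$k\,\mathbb P(D>R)\ge1/2$.* Then some $D_i$ exceeds $R$ with probability at least $1/3$.
- *$k\,\mathbb E[D;D>R]\ge R/2$ and $k\,\mathbb P(D>R)<1/2$.* Then $\mathbb E\max_iD_i\ge k\,\mathbb E[D;D>R]\,\mathbb P(D\le R)^{k-1}\ge R/4$.

In each case $\mathbb E|X|\ge c_1R$, with $c_1$ independent of $R$. Choose $R=Kb$ with $K=\max(1,4/c_1)$. By (10), each group has expected latency at least $b/2$.

Summing over disjoint groups and using (4), the latency per slot is at least $b/(2(k+1)d)$. Finally, $k+1\le(1+2d)R/\psi(R)$ and $\psi(R)\ge\psi(b)/K$, which proves part 2. ∎

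The term $\psi(V)$ in Theorem 1 is thus optimal for every law of $D$. If $\mathbb P(D>t)=\Theta(t^{-\beta})$ with $\beta>1$, the optimal gap on this instance, with backlog at most $b$ and window $W$, is $\Theta(\psi(b)+W^{-\beta})$.

For geometric $D$ with parameter $p$, the slots are i.i.d. and the lower bound is $\frac\rho2(1-p)^W$. So exponential decay is the best possible. Taking $p=1/(W+1)$ shows that its constants must depend on the instance.

The rate $o(1/W)$ is also optimal under a finite mean alone. Given positive $\varepsilon_W\to0$, choose $W_1<W_2<\cdots$ with $\sum_i\varepsilon_{W_i}\le1$. Give $D$ mass $\varepsilon_{W_i}/W_i$ at $W_i+1$, and put the remaining mass at $1$. Then $d<\infty$, and the gap is at least $\rho\,\varepsilon_W/(2W)$ infinitely often.

### B. Comparison with PSP

In each frame of $T$ slots, PSP chooses a path minimizing $\sum_\tau(Q\,E(\tau)+VL(\tau))$, where $Q$ is the backlog at the start of the frame. The remaining terms of its objective [1, Eq. (20)], including the one with $\theta$, do not depend on the path.

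In the geometric instance above, the last slot of a frame is free with probability $p/2$, and PSP cannot see the next event. It thus makes wrong guesses at rate at least $p/(8T)=\rho/T$. By (9), whenever PSP meets the budget its gap is at least $\rho/(2T)$. With the same window, the gap of RSP is exponentially small in $T$ for large $V$.

PSP can also lose to a policy that uses no prediction.

**Proposition 1.** *For every $T\ge1$ there is a two-node instance with i.i.d. slots on which, for all large $V$ and all $\theta\in(0,\rho]$, PSP violates one of the bounds in (1).*

*Proof.* Let $p=1/(16T)$ and $\rho=p/8$. With probability $p$ a slot is free, with migration cost $0$ and $H=(0,1)$. Otherwise migration costs $1$ and $H=(1/(2T),0)$. Staying at node 2 spends nothing and has latency $p$. So $C(\theta)\le p$, whatever information the benchmark policies have.

For $V>0$, PSP is at node 1 in every free slot. To see this, suppose that its plan is at node 2 in such a slot. Go to node 1 instead, and stay until the next free slot, the plan's next visit to node 1, or the end of the frame, whichever comes first. Then resume the plan. This adds no migration cost and changes the latency by at most $-1+(T-1)/(2T)<0$, a contradiction.

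Every stay at node 2, except an initial one, therefore begins with a paid migration and ends by the next free slot. PSP sees at most $T$ slots when it decides, so the conditional mean length of a stay is at most $T+1/p$.

Suppose that $Q_{av}<\infty$. The backlog rises by at most one per slot, so $Q(n)^2\le2\sum_{t\le n}Q(t)$. Hence $\mathbb EQ(n)=O(\sqrt n)$, and the migration rate is at most $\rho$. The fraction of time at node 2 is then at most $\rho(T+1/p)=17/128$. Thus
$$L_{av}\ge\frac{1-p-17/128}{2T}>6p.$$
This exceeds $C(\theta)+B/V$ once $V>B/(5p)$. ∎

## VIII. CONCLUSION

For regenerative inputs with exact predictions, the episode length governs the value of both backlog and lookahead. A backlog of order $V$ costs $O(\mathbb E[D\min(D,V)]/V)$ in latency. A window $W$ costs $o(1/W)$ in general, $O(W^{-\beta})$ under power tails, and an exponentially small amount under exponential tails. One algorithm attains these rates without knowing the input law, and two-node instances match them.

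The latency guarantees concern long-run averages. RSP searches a growing list of rules, and we have not bounded the time it needs to learn a good one. An efficient implementation with a finite-time guarantee remains open, as does the case of inexact predictions.
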